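\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bS}{\bar\Sigma}

\title{Localizing Relaxations with Noisy Predictions:\\ Approximation Gains That Do Not Decay with the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy prediction of a good solution can improve an approximation ratio, but the improvement usually vanishes as the prediction approaches pure noise. We show that it need not. Suppose each variable independently reports its true label with probability $\eps$ and a uniformly random label otherwise. Our main theorem uses such a prediction to \emph{localize} an arbitrary convex relaxation on $n$ variables. After at most $n$ solves it yields fractional solutions whose average covariance obeys, up to a small error, every quadratic inequality that holds for vectors supported on $\poly(1/\eps)$ variables. The resulting ratios do not depend on $\eps$. For every fixed $\eps>0$ and alphabet size $q$, Max 2-CSP has a polynomial-time $8q^{2/3}$-approximation, whereas ratio $q^{1-o(1)}$ is NP-hard without predictions. For arity $r$ the ratio falls from $q^{r-1-o(1)}$ to $16r^2q^{r-4/3}$. For $k=\Omega(n)$, Densest $k$-Subgraph has a polynomial-time $O(\sqrt{n/k})$-approximation even when $\eps=n^{-c}$, and Small-Set Expansion has a Cheeger-type guarantee. Guessing the prediction gives the same ratios with no prediction in time $2^{O(n^{1-c})}$.
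\end{abstract}

\section{Introduction}

\subsection{Motivation}
For many problems the best polynomial-time approximation ratio is known almost exactly. Max 2-CSP over an alphabet of size $q$ has an $O(q/\log q)$-approximation \citep{kkt}, and for every $\xi>0$ and every large enough power of two $q$, ratio $q^{1-\xi}$ is NP-hard \citep{mz24}. Learning-augmented approximation asks how far such thresholds move when the algorithm also receives a guess of a good solution. In the standard model the labels of the guess are corrupted independently and keep a bias $\eps$ toward the truth \citep{cdglp,gmm}. All the published guarantees we know of fade with $\eps$. For Max-Cut, for example, the gain of \citet{cdglp} over the Goemans--Williamson ratio is $\tilde\Omega(\eps^4)$.

\citet{lihai} propose that predictions should shrink the search space. Under flip noise they filter the predicted variables by their LP values and compute the gain on families of bounded-size components. They also show that the filter cannot tell variables apart when all LP values coincide, and they leave these ``LP-opaque'' instances open. The instances behind hardness thresholds are typically of this kind. We therefore ask whether a prediction that is barely better than noise can beat a hardness threshold on \emph{every} instance, by an amount that is independent of its accuracy.

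\subsection{Our approach}
We use the prediction only in aggregate. A relaxation may say nothing about any single variable, yet its covariance matrix shows the directions in which it is undecided. We measure the prediction along those directions and prune the fractional solutions that disagree with the measurements. The analysis has three steps. First, the measurements are few and coarse, so the true solution survives although they are chosen adaptively. Second, always measuring the top direction of the \emph{accumulated} covariance leaves an average covariance of small Frobenius norm. Third, such a covariance cannot violate a quadratic inequality unless some vector of small support violates it too. What the relaxation claims beyond independent rounding is then explained by small pieces of the instance, and these can be solved exactly. A weaker prediction makes the pieces larger. This costs time and leaves the ratio unchanged.

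\subsection{Contributions}
Table~\ref{tab:results} compares our guarantees with those available without predictions.
\begin{enumerate}
\item \textbf{A localization theorem.} Theorem~\ref{thm:main} applies to every convex relaxation with first and second moments, every weighting of the variables, and every noise level (Section~\ref{sec:framework}).
\item \textbf{A smaller exponent for constraint satisfaction of every arity.} For all weighted instances we beat the NP-hardness threshold of Max $r$-CSP by a factor $q^{1/3-o(1)}$ (Theorem~\ref{thm:ratio}, Corollary~\ref{cor:arity}). When a constant fraction of the constraints is satisfiable, the gain is $q^{1/2-o(1)}$ (Theorem~\ref{thm:value}).
\item \textbf{Subset problems with vanishing bias.} For Densest $k$-Subgraph and Small-Set Expansion, bias $n^{-c}$ suffices in polynomial time (Theorems~\ref{thm:dks} and~\ref{thm:sse}).
\item \textbf{Consequences and limits.} The same ratios hold without predictions in time $2^{O(n^{1-c})}$ (Corollary~\ref{cor:subexp}). An exponent below $1/2$ for Max 2-CSP would give a comparably fast refutation of random CSPs (Proposition~\ref{prop:lower}).
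\end{enumerate}

\begin{table}[t]\centering\small
\caption{Guarantees with an $\eps$-prediction. No entry of the last column depends on $\eps$. SSEH is the Small-Set Expansion Hypothesis, and $\delta>0$ is any constant.}\label{tab:results}
\begin{tabular}{lll}\toprule
Problem & Without predictions & This paper\\\midrule
Max 2-CSP, ratio & $q^{1-o(1)}$ is NP-hard \citep{mz24} & $8q^{2/3}$\\
Max $r$-CSP, ratio & $q^{r-1-o(1)}$ is NP-hard \citep{mz25} & $16r^2q^{r-4/3}$\\
Max 2-CSP of optimum $\ge0.9$, value & $q^{-1+o(1)}$ is NP-hard \citep{mz24} & $\Omega(q^{-1/2})$\\
Densest $\beta n$-Subgraph, ratio & $\Theta(1/(\beta\log\frac1\beta))$ under SSEH \citep{gl} & $O(1/\sqrt\beta)$\\
Set of size $\beta n$ and expansion $\gamma$ & expansion $O(\sqrt{\gamma\log(1/\beta)})$ \citep{rst} & $5\sqrt\gamma+\delta$\\
\bottomrule\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Approximation with predictions.}
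The noise model is due to \citet{cdglp} and \citet{gmm}. The latter solve Max 2-Lin of average degree $\Delta$ to within $1-O(1/(\eps\sqrt\Delta))$. \citet{bdsw} give an $\tilde O(\sqrt\Delta/\eps)$-approximation for Independent Set in maximum degree $\Delta$. \citet{aamand} treat covering problems with a separate prediction on every edge, and \citet{bex} treat dense instances, including those of Densest $k$-Subgraph. These works mostly apply the prediction to the neighborhoods of high-degree vertices. We let the relaxation choose what to measure and need no degree assumption.

\paragraph{Hierarchies and subexponential algorithms.}
Conditioning a high-level SDP hierarchy removes global correlation \citep{brs,gs}, and \citet{mt} use it for mildly exponential approximation. For true distributions, noisy observation bounds the expected covariance \citep{eldan}. Lemma~\ref{lem:spread} obtains a bound of this kind for a fixed relaxation, on which conditioning is not available. The principle that many large eigenvalues force a small non-expanding set is due to \citet{abs}, and \citet{steurer} applied it to $d$-to-1 games. Lemma~\ref{lem:local} is a version of their trace argument for signed, matrix-weighted forms, and it truncates walks as in \citet{st}.

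\paragraph{Other tools.}
Controlling adaptive queries by counting transcripts comes from adaptive data analysis \citep{bh,dwork}. We combine overlapping partial assignments by the rounding of \citet{kt}. The reduction from arity $r$ to arity two follows \citet{mnt}, and the instance in Proposition~\ref{prop:lower} is the line-versus-point game also used by \citet{chan}.

\section{The Localization Framework}\label{sec:framework}
Let $V$ be a set of $n$ variables with labels in $[q]$, $q\ge2$. Vectors and matrices are indexed by $V\times[q]$ and have blocks $f_u\in\mathbb R^q$ and $N_{uv}\in\mathbb R^{q\times q}$. The \emph{support} of $f$ is $\{u:f_u\ne0\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. An assignment $x$ has the indicator vector $\chi(x)$, with $\chi(x)_{ua}=\mathbf 1[x_u=a]$.

The variables carry weights $w_u>0$ that sum to $1$. For $j\ge0$ the \emph{class} $V_j=\{u:2^{-j-1}<w_u\le2^{-j}\}$ has size $n_j$, so
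\begin{equation}\label{eq:classes}
\textstyle\sum_j2^{-j}n_j\le2 .
\end{equation}
The submatrix of $Z$ with rows in $V_j$ and columns in $V_l$ is $Z_{[j,l]}$.

\subsection{Predictions, relaxations and local inequalities}
\begin{definition}[$\eps$-prediction]
Fix a \emph{reference} assignment $x^\star$, for instance an optimum. An $\eps$-prediction is a random assignment $\hat x$ in which, independently for each $u$, the label $\hat x_u$ is $x^\star_u$ with probability $\eps$ and is uniform in $[q]$ otherwise. The algorithm knows $\eps$ and $\hat x$.
\end{definition}
For $q=2$ this is the flip noise of \citet{lihai} with rate $(1-\eps)/2$.

\begin{definition}[Relaxation]
A relaxation is a convex set $\K$ of pairs $(\mu,M)$ with $M\succeq\mu\mu^\top$ and $\Tr M_{uu}\le1$ for all $u$. The \emph{covariance} of $(\mu,M)$ is $M-\mu\mu^\top$. We say that $\K$ contains $x$ if $(\chi(x),\chi(x)\chi(x)^\top)\in\K$. A \emph{solve} takes a linear inequality and deterministically returns a point of $\K$ that satisfies it, or reports that there is none.
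\end{definition}

\begin{definition}[Bounded and local forms]
For a quadratic form $F(f)=f^\top Nf$ with $N$ symmetric, put $F[Z]=\ip NZ$. The form is \emph{$C$-bounded} if $\sum_v\|N_{uv}\|\le Cw_u$ for every $u$. It is \emph{$L$-locally nonnegative} if $F(f)\ge0$ whenever $f$ is supported on at most $L$ variables.
\end{definition}

\subsection{Core theorems}
A form that is nonnegative everywhere is nonnegative on every covariance. The main theorem says that, after Algorithm~\ref{alg:loc} has run, local nonnegativity is enough.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Localize}\label{alg:loc}
\KwIn{relaxation $\K$; weights $w$; $\eps$-prediction $\hat x$; error $\delta$}
$\kappa\leftarrow\eps^2\delta^3/3600$;\quad $Y_{ua}\leftarrow\mathbf 1[\hat x_u=a]-(1-\eps)/q$;\quad $\mathcal G\leftarrow\varnothing$\;
$T_j\leftarrow$ the largest power of two that is at most $\kappa n_j$, or $0$ if $\kappa n_j<1$\;
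$T\leftarrow\max(1,\max_jT_j)$\;
\For{$t=1,\dots,T$}{
Solve for $(\mu_t,M_t)\in\K$, and \textbf{fail} if there is none, subject to\label{ln:solve}
$\sum_{(j,g,a)\in\mathcal G}2^{-j}\big(\eps^2g^\top M_tg-2\eps a\ip g{\mu_t}+a^2\big)\le100\kappa/\delta$\;
$Q_t\leftarrow$ the projection onto the orthogonal complement of the directions $g$ in $\mathcal G$\;
$\Sigma_t\leftarrow M_t-\mu_t\mu_t^\top$;\quad $B_t\leftarrow Q_t\Sigma_tQ_t$\;
\ForEach{$j$ such that $T_j>0$ and $T/T_j$ divides $t$}{
$g\leftarrow$ a maximizer of $g^\top(B_1+\dots+B_t)g$ among the unit vectors supported on $V_j$ and orthogonal to the directions in $\mathcal G$, with ties broken deterministically\;
add the measurement $(j,g,\lfloor\ip gY\rfloor)$ to $\mathcal G$\;
}}
\Return $(\mu_t,M_t)_{t\le T}$\;
\end{algorithm}

\begin{theorem}[Localization]\label{thm:main}
For all $q\ge2$, $\eps\in(0,1]$ and $\delta\in(0,\frac12]$ there is an integer $L=(q/(\eps\delta))^{O(1/\delta^2)}$ with the following property. Let $w$ be any weights and $\K$ any relaxation that contains $x^\star$. Algorithm~\ref{alg:loc} uses at most $n$ solves and polynomial additional time. With probability at least $1-\delta$ it returns points of $\K$ whose average covariance $\bS=\frac1T\sum_t\Sigma_t$ satisfies
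\[
F[\bS]\ge-C\delta\qquad\text{for every $C$-bounded, $L$-locally nonnegative form $F$.}
\]
In that event, given a $C$-bounded $F$ with $F[\bS]<-C\delta$, one can find a vector $f$ supported on at most $L$ variables with $F(f)<0$ in time $\poly(n,q,1/\delta,\log(1/\eps))$.
\end{theorem}

The conclusion holds for all forms at once, so $F$ may be chosen after seeing $\bS$. The proof has one lemma for each step of our approach. Call $Z\succeq0$ \emph{$\Lambda$-spread} if $\Tr Z_{[j,j]}\le n_j$ and $|Z_{[j,j]}|^2\le\Lambda n_j$ for every $j$.

\begin{lemma}[The reference survives]\label{lem:survive}
If $\K$ contains $x^\star$, Algorithm~\ref{alg:loc} fails with probability at most $\delta$.
\end{lemma}

\begin{lemma}[Measuring spreads the covariance]\label{lem:spread}
If Algorithm~\ref{alg:loc} does not fail, then $\bar B=\frac1T\sum_tB_t$ is $(4/\kappa)$-spread, and $|F[\bS]-F[\bar B]|\le\delta/2$ for every $1$-bounded $F$.
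\end{lemma}

\begin{lemma}[Spread matrices are local]\label{lem:local}
For $\Lambda\ge1$ there are an integer $L=(q\Lambda/\delta)^{O(1/\delta^2)}$ and a procedure running in time $\poly(n,q,1/\delta,\log\Lambda)$ with the following behavior. Given a $1$-bounded $F$, it either finds $f$ supported on at most $L$ variables with $F(f)<0$, or correctly concludes that $F[Z]\ge-\delta/2$ for every $\Lambda$-spread $Z$.
\end{lemma}

\begin{remark}[Arithmetic and wrong predictions]
We follow the usual convention of treating semidefinite programs and eigenvector computations as exact. The measurements are not verified, so a prediction from outside the model may prune $x^\star$. Every algorithm below still compares only feasible solutions, by their true values. Adding a classical algorithm to the comparison retains its worst-case guarantee.
\end{remark}

\section{Instantiations}\label{sec:inst}
Each application uses the same plan. The second moment is the sum of a product part $\frac1T\sum_t\mu_t\mu_t^\top$ and $\bS$. Independent rounding recovers the product part. If no small piece of the instance is valuable, we exhibit a locally nonnegative form, and Theorem~\ref{thm:main} shows that $\bS$ contributes little.

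Constraints or edges $e$ have weights $c_e>0$ that sum to $1$, and each involves distinct variables. We discard unused variables and put $w_u=\frac12\sum_{e\ni u}c_e$. Let $\K_\ell$ be the relaxation in which the restriction of $(\mu,M)$ to any set $S$ of at most $\ell$ variables consists of the moments of a distribution on $[q]^S$. Apart from $M\succeq\mu\mu^\top$, this is a linear program of size $(nq)^{O(\ell)}$. Expectations are over the prediction and the coins of the algorithm, and $N$ in a running time denotes the input length.

\subsection{Constraint satisfaction}
\emph{Here the local inequalities come from prices on the variables.} A constraint $e=uv$ of Max 2-CSP is a matrix $\phi_e\in\{0,1\}^{q\times q}$, and $\val(x)=\sum_ec_e\phi_e(x_u,x_v)$. Either exact solutions of small pieces combine into a good assignment, or there are low prices that pay for every small piece.

\begin{lemma}[Prices]\label{lem:prices}
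For $L\ge2$ one can compute in time $(nq)^{O(L)}\poly(N)$ prices $\pi_u\in[0,2w_u]$ and a random assignment of expected value at least $\frac12\sum_u\pi_u$, such that the following holds. For every $(p,P)\in\K_L$ and every $h\ge0$ supported on at most $L$ variables,
\begin{equation}\label{eq:prices}
\sum_{e=uv}c_e\sum_{a,b}\phi_e(a,b)P_{ua,vb}\min(h_{ua},h_{vb})\le\sum_{u,a}\pi_up_{ua}h_{ua}.
\end{equation}
\end{lemma}

\begin{theorem}[Ratio for Max 2-CSP]\label{thm:ratio}
For every fixed $q$ there is an algorithm that, given a Max 2-CSP instance and an $\eps$-prediction of $x^\star$, runs in time $N^{\poly(1/\eps)}$ and returns an assignment of expected value at least $\val(x^\star)/(8q^{2/3})$.
\end{theorem}

When the reference satisfies a constant fraction of the constraints, the exponent improves. Say that an instance is \emph{$d$-to-$d$} if all row and column sums of all $\phi_e$ are at most $d$, where $d\ge1$.

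\begin{theorem}[Instances of large value]\label{thm:value}
For fixed $q$ and $\delta>0$, in time $N^{\poly(1/\eps)}$ one can obtain expected value at least
\emph{(i)} $\val(x^\star)^3/(10d)-\delta$ on $d$-to-$d$ instances, and
\emph{(ii)} $\val(x^\star)^2/(80\sqrt q)-\delta$ on all instances.
\end{theorem}

\begin{corollary}[Every arity]\label{cor:arity}
For fixed $q$, $r\ge2$ and $\delta>0$, in time $N^{\poly(1/\eps)}$ one can obtain for Max $r$-CSP expected value at least
\[
\max\Big\{\frac{\val(x^\star)}{16r^2q^{r-4/3}},\ \frac{\val(x^\star)^2}{160r^2q^{r-3/2}}-\delta\Big\}.
\]
\end{corollary}

\subsection{Densest $k$-Subgraph}
\emph{Here a violated inequality points directly to a small dense set.} No exhaustive search is needed, so the prediction may be polynomially weak. The task is to choose at most $k$ vertices that induce the largest edge weight. The reference is a set $S^\star$ of at most $k$ vertices, and the prediction is its membership vector under flip noise.

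\begin{theorem}[Square-root ratio]\label{thm:dks}
For every $\beta\in(0,\frac12]$ there is $c>0$ such that, for $k\ge\beta n$ and $\eps\ge n^{-c}$, a polynomial-time algorithm returns at most $k$ vertices whose expected induced weight is $\Omega(\sqrt{k/n})$ times that of $S^\star$. The hidden constant is absolute.
\end{theorem}

\subsection{Small-Set Expansion}
\emph{Here the local inequality is Cheeger's.} In a regular graph, the expansion $\Phi(S)$ is the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

\begin{theorem}[Cheeger bound for small sets]\label{thm:sse}
For all $\beta,\delta>0$ there is $c>0$ such that the following holds for $k\ge\beta n$ and $\eps\ge n^{-c}$. Given a regular graph, $k$, and an $\eps$-prediction of a set $S^\star$ of size $k$, a polynomial-time algorithm finds with probability at least $1-\delta$ a nonempty set $S$ with $|S|\le2k$ and $\Phi(S)\le5\sqrt{\Phi(S^\star)}+\delta$.
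\end{theorem}

\section{Consequences Without Predictions and Limits}\label{sec:limits}
\subsection{Guessing the prediction}
Our ratios survive at $\eps=n^{-c}$, and a prediction this weak can be found by enumeration.

\begin{corollary}[Prediction-free algorithms]\label{cor:subexp}
Fix $q$, $r$, $\beta$ and $\delta$. There is $c>0$ such that the guarantees of Section~\ref{sec:inst}, with an optimal reference and up to an additive $o(1)$, are achieved with no prediction in randomized time $2^{O(n^{1-c})}\poly(N)$.
\end{corollary}

In particular, fix $\xi>0$ and a large $q$. No reduction from $n$-variable 3SAT that outputs $n^{1+o(1)}$ variables can produce a gap of $q^{2/3+\xi}$ for Max 2-CSP, unless 3SAT has a randomized $2^{O(n^{1-c})}$-time algorithm for some $c>0$.

\subsection{A conditional lower bound}
For a prime $p\ge3$, a \emph{line system} has $n$ variables over $\mathbb F_p$ and $p^3n$ constraints. Constraint $i$ names distinct variables $(u_{iz})_{z\in\mathbb F_p}$ and shifts $(b_{iz})_{z\in\mathbb F_p}$. It requires $z\mapsto x_{u_{iz}}+b_{iz}$ to be an affine function. In a \emph{random} line system the variables and the shifts are chosen uniformly. To \emph{refute} such systems is to reject a random one with probability at least $\frac23$, while accepting with probability at least $\frac23$ every system in which nine tenths of the constraints are satisfiable.

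\begin{proposition}[The exponent $1/2$]\label{prop:lower}
There is an absolute constant $C$ with the following property. Let $q=p^2$. Suppose an algorithm for Max 2-CSP runs in time $N^{\poly(1/\eps)}$ and, for every $\eps$, has expected value at least $C\log q/\sqrt q$ whenever $\val(x^\star)\ge0.9$. Then random line systems can be refuted in time $2^{O(n^{1-c})}$ for some $c>0$.
\end{proposition}

The predicate is pairwise uniform, so sum-of-squares refutations need degree $\Omega(n)$ \citep{tulsiani,kmow}. If no $2^{O(n^{1-c})}$-time refutation exists, then Theorem~\ref{thm:value}(ii) is optimal for these instances, up to a logarithmic factor, among algorithms with its running time.

\subsection{Discussion and limitations}
We do not determine the optimal ratio for Max 2-CSP. Our upper bound has exponent $2/3$, and our lower bound has exponent $1/2$ and rests on an average-case assumption. The running times are polynomial for fixed parameters, but their degrees are large, and we make no practical claim. The proof uses full independence of the predicted labels, while \citet{cdglp} need only pairwise independence. We obtain no new guarantee for Max-Cut, Vertex Cover or Set Cover.

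\section{Conclusion}
A noisy prediction can prune a relaxation until its remaining correlations are local, even when the relaxation's marginals carry no information. For the problems studied here, the accuracy of the prediction affects only the size of the local pieces. Arbitrarily weak predictions therefore lower the exponent of the approximation ratio for constraint satisfaction of every arity. Two questions remain: the exact exponent for Max 2-CSP, and whether a gain independent of $\eps$ exists for Max-Cut.

\appendix
\section{Proofs}
We use two elementary facts repeatedly. Let $D$ be the diagonal matrix with blocks $w_uI$. If the form with matrix $N$ is $1$-bounded, then $|f^\top Nf|\le\sum_{u,v}\|N_{uv}\||f_u||f_v|\le\sum_uw_u|f_u|^2$, so
\begin{equation}\label{eq:norm}
\|D^{-1/2}ND^{-1/2}\|\le1 .
\end{equation}
Also, for all real $\theta,y,z$,
\begin{equation}\label{eq:amgm}
\theta yz\le\min(y^2,z^2)+\tfrac{\theta^2}4(y^2+z^2),
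\end{equation}
because $\theta yz$ is at most both $y^2+\theta^2z^2/4$ and $z^2+\theta^2y^2/4$.

\subsection{Proof of Lemma~\ref{lem:survive}}
Put $\chi=\chi(x^\star)$ and $\xi=Y-\eps\chi$, so $\E\xi=0$. For a fixed unit vector $g$, the quantity $\ip g\xi$ is a sum of independent centered terms, and the term of $u$ ranges over an interval of length at most $\sqrt2|g_u|$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\Pr[\ip g\xi\ge s]\le e^{-s^2}\qquad(s\ge0).
\end{equation}

\emph{One class.} Fix $j$ with $T_j>0$ and condition on the predictions outside $V_j$. Let $(j,g_i,a_i)$ be the measurements made in this class before the run ends. Put $b_i=a_i-\lfloor\eps\ip{g_i}\chi\rfloor$, and pad $b$ with zeros to a vector in $\mathbb Z^{T_j}$. For each measurement,
\[
|b_i-\ip{g_i}\xi|\le1,\qquad|a_i-\eps\ip{g_i}\chi|\le|b_i|+1 .
\]
Under our conditioning the run is determined by $b$, since the algorithm reads the predictions in $V_j$ only through the numbers $a_i$. Each possible value $b'$ of $b$ therefore fixes orthonormal directions $g_i(b')$, and hence a vector $g(b')=\sum_ib'_ig_i(b')$ of norm $|b'|$. If $b=b'$ and $|b'|^2\ge4T_j$, then
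\[
\ip{g(b')}\xi\ge|b'|^2-\sqrt{T_j}\,|b'|\ge|b'|^2/2 .
\]
By \eqref{eq:hoeff} this has probability at most $e^{-|b'|^2/4}$. Since $\sum_{z\in\mathbb Z}e^{-z^2/8}\le1+\sqrt{8\pi}<e^2$, for $s\ge4T_j$ we get
\[
\Pr[|b|^2\ge s]\le e^{-s/8}\sum_{b'\in\mathbb Z^{T_j}}e^{-|b'|^2/8}\le e^{2T_j-s/8}.
\]
Integrating gives $\E|b|^2\le16T_j+8\le24T_j$. Hence $\E\sum_i(a_i-\eps\ip{g_i}\chi)^2\le2\E|b|^2+2T_j\le50T_j$.

\emph{All classes.} Let $X=\sum_{(j,g,a)}2^{-j}(a-\eps\ip g\chi)^2$, summed over all measurements of the run. From $T_j\le\kappa n_j$ and \eqref{eq:classes} we have $\E X\le100\kappa$. So $X\le100\kappa/\delta$ with probability at least $1-\delta$. In that event $(\chi,\chi\chi^\top)$ satisfies the inequality of line~\ref{ln:solve} in every round, and the algorithm does not fail.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:spread}}
Each direction is supported on one class, so $Q_t$ is block diagonal with respect to the classes. Thus $\Tr(B_t)_{[j,j]}\le\Tr(\Sigma_t)_{[j,j]}\le n_j$, and the same bound holds for $\bar B$.

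\emph{Frobenius norm.} If $T_j=0$, then $|\bar B_{[j,j]}|^2\le n_j^2\le n_j/\kappa$. Otherwise split the rounds into $T_j$ consecutive phases of length $T/T_j$. Let $C_i$ be the sum of $(B_t)_{[j,j]}$ over phase $i$, and put $H_i=C_1+\dots+C_i$ and $H=H_{T_j}$. The range of $C_i\succeq0$ is orthogonal to the earlier directions $g_1,\dots,g_{i-1}$ of this class. The direction $g_i$ maximizes $g^\top H_ig$ over the unit vectors orthogonal to them. Therefore
\[
\ip{C_i}{H_i}\le\Tr(C_i)\,g_i^\top H_ig_i\le\frac{Tn_j}{T_j}\,g_i^\top Hg_i .
\]
The $g_i$ are orthonormal, so
\[
|H|^2\le2\sum_i\ip{C_i}{H_i}\le\frac{2Tn_j}{T_j}\Tr H\le\frac{2T^2n_j^2}{T_j}.
\]
As $T_j>\kappa n_j/2$, this gives $|\bar B_{[j,j]}|^2=|H|^2/T^2\le4n_j/\kappa$.

\emph{Error.} We have the identity
\[
\eps^2g^\top M_tg-2\eps a\ip g{\mu_t}+a^2=\eps^2g^\top\Sigma_tg+(\eps\ip g{\mu_t}-a)^2 .
\]
By line~\ref{ln:solve}, the measurements made before round $t$ satisfy $\sum2^{-j}g^\top\Sigma_tg\le100\kappa/(\delta\eps^2)=\delta^2/36$. Put $G=D^{1/2}\Sigma_t^{1/2}$ and $G'=D^{1/2}Q_t\Sigma_t^{1/2}$. Then $|G|^2\le1$, and $|G'|^2\le2$ by \eqref{eq:classes}. Since $w_u\le2^{-j}$ on $V_j$,
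\[
|G-G'|^2=\Tr\big(D(I-Q_t)\Sigma_t(I-Q_t)\big)\le\sum2^{-j}g^\top\Sigma_tg\le\delta^2/36 .
\]
With $\hat N=D^{-1/2}ND^{-1/2}$ we have $F[\Sigma_t]=\ip G{\hat NG}$ and $F[B_t]=\ip{G'}{\hat NG'}$. By \eqref{eq:norm} these differ by at most $|G-G'|(|G|+|G'|)\le\delta/2$. Average over $t$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:local}}
Let $N$ be the matrix of $F$. Put
\[
\eta=\delta/6,\qquad b=\lceil4\log_2(26\sqrt{q\Lambda}/\eta)\rceil,\qquad s=\lceil2b/\eta\rceil,\qquad R=2^s .
\]
Let $m$ be the least integer with $\eta(1+\eta/2)^m>2R\sqrt{qs\Lambda}$, and put $\ell=9m^24^mR$ and $L=2\ell$. Then $m=O(\delta^{-2}\log(q\Lambda/\delta))$, so $L$ has the stated size.

\emph{The procedure.} Each of the $s$ possible offsets groups the classes into \emph{windows} of $s$ consecutive indices. Weights in one window differ by a factor of at most $R$. Let $N'$ be $N$ with the blocks between different windows set to zero, and let $A=I-D^{-1/2}N'D^{-1/2}$. By \eqref{eq:norm}, $0\preceq A\preceq2I$.

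For each offset and each standard basis vector $f^0$, compute $f^i=A^if^0$ for $i\le m$. For $i<m$, let $S_i$ consist of the variables that carry the $\ell$ largest nonzero blocks of $f^i$ and the $\ell$ largest nonzero blocks of $f^{i+1}$ (all nonzero blocks, if there are fewer). The set $S_i$ lies in one window and has at most $L$ variables. If the principal submatrix of $N$ on some $S_i$ has a negative eigenvalue, output its eigenvector.

Assume that no such vector is found, and let $Z$ be $\Lambda$-spread. We show that $\ip NZ\ge-3\eta$.

\emph{Step 1: some offset loses little.} Let $e_{jl}=|\ip{N_{[j,l]}}{Z_{[j,l]}}|$. Since $Z\succeq0$, the nuclear norm of $Z_{uv}$ is at most $\frac12(\Tr Z_{uu}+\Tr Z_{vv})$. Hence
\begin{equation}\label{eq:total}
\sum_{j,l}e_{jl}\le\sum_uw_u\Tr Z_{uu}\le\sum_j2^{-j}n_j\le2 .
\end{equation}
Writing $Z$ as a Gram matrix and applying Cauchy--Schwarz gives
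\begin{equation}\label{eq:cross}
|Z_{[j,l]}|^2\le|Z_{[j,j]}|\,|Z_{[l,l]}|\le\Lambda\sqrt{n_jn_l}.
\end{equation}
Boundedness gives $|N_{[j,l]}|^2\le q\sum_{v\in V_l}w_v^2\le qn_l4^{-l}$. With $W_j=2^{-j}n_j$ and $l\ge j$, it follows that
\[
e_{jl}\le\sqrt{q\Lambda}\;2^{-(l-j)/4}\,W_l^{3/4}W_j^{1/4}.
\]
For each fixed difference $l-j$, H\"older's inequality and \eqref{eq:classes} give $\sum_jW_l^{3/4}W_j^{1/4}\le2$. So the ordered pairs with $|l-j|\ge b$ contribute at most $4\sqrt{q\Lambda}\,2^{-b/4}/(1-2^{-1/4})\le\eta$. A random offset separates any other pair with probability at most $b/s\le\eta/2$. By \eqref{eq:total}, some offset therefore has $|\ip{N-N'}Z|\le2\eta$. Fix that offset.

\emph{Step 2: the columns of $A^m$ have norm at most $2$.} Boundedness shows that multiplication by $A$ at most doubles $\sum_v\sqrt{w_v}|f_v|$. All the $f^i$ are supported in one window, so $\sum_v|f^i_v|\le2^m\sqrt R$. Let $h^i$ be $f^i$ with its $\ell$ largest blocks set to zero. Each remaining block has norm at most $2^m\sqrt R/\ell$, so $|h^i|^2\le4^mR/\ell=1/(9m^2)$.

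Let $P$ be the coordinate projection onto $S_i$. The submatrix of $N$ on $S_i$ is positive semidefinite, so $0\preceq PAP\preceq I$. Hence
\[
|f^{i+1}|\le|PAf^i|+|h^{i+1}|\le|PAPf^i|+2|h^i|+|h^{i+1}|\le|f^i|+1/m ,
\]
and $|f^m|\le2$.

\emph{Step 3: comparing two bounds.} Let $X=D^{1/2}ZD^{1/2}$ and $\tau=\Tr X$, which is at most $2$ by \eqref{eq:total}. Consider a window with variable set $U$, and write $w(U)=\sum_{u\in U}w_u$. Step 2 gives $|(A^m)_{UU}|\le2\sqrt{q|U|}$. By \eqref{eq:cross}, $|Z_{UU}|\le\sum_j\sqrt{\Lambda n_j}\le\sqrt{s\Lambda|U|}$, where $j$ runs over the window. Every weight in $U$ is at most $Rw(U)/|U|$. Since $A^m$ is block diagonal across windows,
\[
\ip{A^m}X\le\sum_U2\sqrt{q|U|}\cdot\frac{Rw(U)}{|U|}\sqrt{s\Lambda|U|}=2R\sqrt{qs\Lambda}.
\]
Suppose $\ip{N'}Z<-\eta$. Then $\ip AX>\tau+\eta$, and $A\preceq2I$ forces $\tau>\eta$. Jensen's inequality in an eigenbasis of $A\succeq0$ gives
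\[
\ip{A^m}X\ge\tau\big(\ip AX/\tau\big)^m\ge\eta(1+\eta/2)^m>2R\sqrt{qs\Lambda},
\]
a contradiction. So $\ip{N'}Z\ge-\eta$, and Step 1 gives $\ip NZ\ge-3\eta=-\delta/2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
Take $L$ from Lemma~\ref{lem:local} with $\Lambda=4/\kappa$. The number of solves is at most $T\le n$. By Lemma~\ref{lem:survive} the algorithm returns with probability at least $1-\delta$. By scaling, assume $C=1$. If $F[\bS]<-\delta$, Lemma~\ref{lem:spread} gives $F[\bar B]<-\delta/2$ for the $\Lambda$-spread matrix $\bar B$. The procedure of Lemma~\ref{lem:local} then finds $f$ supported on at most $L$ variables with $F(f)<0$. This proves both claims.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:prices}}
Let $\alpha$ range over the partial assignments to at most $L$ variables. Let $\mathrm{sat}(\alpha)$ be the weight of the constraints that lie inside $\mathrm{dom}\,\alpha$ and are satisfied by $\alpha$. Solve the linear program
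\[
\max\sum_\alpha y_\alpha\,\mathrm{sat}(\alpha)\quad\text{subject to}\quad y\ge0,\quad\sum_{\alpha:\,u\in\mathrm{dom}\,\alpha}y_\alpha\le1\ \text{ for all }u .
\]
An optimal dual solution $\pi\ge0$ has $\sum_u\pi_u$ equal to the optimum and satisfies $\sum_{u\in\mathrm{dom}\,\alpha}\pi_u\ge\mathrm{sat}(\alpha)$ for all $\alpha$. Deleting $u$ from $\alpha$ lowers $\mathrm{sat}(\alpha)$ by at most $2w_u$. So we may replace $\pi_u$ by $\min(\pi_u,2w_u)$.

Give each $\alpha$ an independent exponential clock of rate $y_\alpha$. Each variable takes its label from the earliest $\alpha$ whose domain contains it, or an arbitrary label if there is none. The clocks that meet a given constraint have total rate at most $2$. An $\alpha$ that satisfies the constraint is therefore the earliest of them with probability at least $y_\alpha/2$. The expected value is at least $\frac12\sum_\alpha y_\alpha\mathrm{sat}(\alpha)=\frac12\sum_u\pi_u$.

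For \eqref{eq:prices}, draw $x$ from the distribution that $(p,P)$ assigns to the support of $h$. For $\tau>0$, apply dual feasibility to the restriction of $x$ to $\{u:h_{u,x_u}>\tau\}$. Integrate over $\tau$ and take the expectation over $x$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ratio}}
Delete the constraints that have no satisfying pair and rescale the weights. A uniform assignment then has expected value at least $q^{-2}$. Put $\delta=q^{-3}/6$ and take $L\ge2$ from Theorem~\ref{thm:main}.

\emph{The algorithm.} For each multiple $\nu$ of $\delta$ in $[0,1]$, run Algorithm~\ref{alg:loc} on $\K_L$ with the added constraint $\sum_ec_e\ip{\phi_e}{M_{uv}}\ge\nu$. Let $(p,P)$ be the average of the returned points. Output the best of the following candidates over all runs:
\begin{enumerate}
\item[(a)] a uniform assignment;
\item[(b)] the assignment of Lemma~\ref{lem:prices};
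\item[(c)] for each $t$, independent labels drawn from $\mu_t$;
\item[(d)] independent labels drawn with probabilities proportional to $\sqrt{p_{ua}}$.
\end{enumerate}
For fixed $q$ we have $L=\poly(1/\eps)$, which gives the running time.

Consider the run with $\val(x^\star)-\delta<\nu\le\val(x^\star)$, and condition on a prediction for which the conclusion of Theorem~\ref{thm:main} holds. Let $\ALG$ be the conditional expected value of the output. By (a) and (b), $\ALG\ge q^{-2}$ and $\sum_u\pi_u\le2\ALG$. Since $P=\frac1T\sum_t\mu_t\mu_t^\top+\bS$, candidate (c) gives
\begin{equation}\label{eq:split}
\nu\le\ALG+\sum_{e=uv}c_e\sum_{a,b}\phi_e(a,b)\bS_{ua,vb}.
\end{equation}
Put $\theta=q^{-1/3}$. Call a triple $(e,a,b)$ with $\phi_e(a,b)=1$ \emph{strong} if $\sigma_{eab}:=\bS_{ua,vb}>\theta\sqrt{p_{ua}p_{vb}}$, and \emph{weak} otherwise.

\emph{Weak triples.} Candidate (d) gives label $a$ to $u$ with probability at least $\sqrt{p_{ua}/q}$. So the weak triples contribute at most $\theta q\,\ALG=q^{2/3}\ALG$ to \eqref{eq:split}.

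\emph{Strong triples.} For these, $0<\sigma_{eab}\le P_{ua,vb}\le\min(p_{ua},p_{vb})$, because $\mu_t\ge0$. Given $f$, put $g_{ua}=f_{ua}/\sqrt{p_{ua}}$, with $g_{ua}=0$ when $p_{ua}=0$. Define
\[
F(f)=\sum_u\pi_u|f_u|^2-\sum_{\text{strong}}c_e\sigma_{eab}\Big(\theta g_{ua}g_{vb}-\frac{\theta^2}4(g_{ua}^2+g_{vb}^2)\Big).
\]
By \eqref{eq:amgm}, and by \eqref{eq:prices} with $h_{ua}=g_{ua}^2$, this form is $L$-locally nonnegative. A constraint $e$ adds at most $qc_e/2$ to the norm of an off-diagonal block and at most $qc_e/4$ to that of a diagonal block. So $F$ is $3q$-bounded.

On $\bS$, the forms $|f_u|^2$ and $g_{ua}^2$ evaluate to at most $1$, and $g_{ua}g_{vb}$ evaluates to more than $\theta$ for a strong triple. Theorem~\ref{thm:main} gives
\[
-3q\delta\le F[\bS]\le2\ALG-\frac{\theta^2}2\sum_{\text{strong}}c_e\sigma_{eab}.
\]
Since $6q\delta=q^{-2}\le\ALG$, the strong triples contribute at most $5q^{2/3}\ALG$.

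Altogether $\val(x^\star)\le\delta+\ALG+6q^{2/3}\ALG\le7q^{2/3}\ALG$, using $\delta\le\ALG/12$. The conditioning event has probability at least $1-\delta\ge47/48$, which gives the factor $8$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:value}}
\emph{(i)} Use the runs of the previous proof on the given instance, with an error parameter $\delta_0$ and with candidates (b) and (c). Condition as before. Put
\[
\nu_e=\ip{\phi_e}{P_{uv}},\qquad\sigma_e=\ip{\phi_e}{\bS_{uv}},\qquad\iota_e=\nu_e-\sigma_e,\qquad\theta_e=\sigma_e/d .
\]
Then $\nu_e,\iota_e\in[0,1]$ and $\sum_ec_e\iota_e\le\ALG$. As in \eqref{eq:amgm},
\[
J_e(f):=\theta_ef_u^\top\phi_ef_v-\frac{\theta_e^2}4\big(|\phi_ef_v|^2+|\phi_e^\top f_u|^2\big)\le\min(|f_u|^2,|f_v|^2).
\]
By \eqref{eq:prices} with $h_{ua}=|f_u|^2$, the form $F(f)=\sum_u\pi_u|f_u|^2-\sum_ec_e\nu_eJ_e(f)$ is $L$-locally nonnegative. It is $4$-bounded, because $\|\theta_e\phi_e\|\le1$.

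Since $\bS_{vv}\preceq P_{vv}=\mathrm{diag}(p_v)$, the form $|\phi_ef_v|^2$ evaluates to at most $d$ on $\bS$, and so does $|\phi_e^\top f_u|^2$. Hence $J_e[\bS]\ge\sigma_e^2/(2d)$, and Theorem~\ref{thm:main} gives
\[
\sum_ec_e\nu_e\sigma_e^2\le2d\,(2\ALG+4\delta_0).
\]
Now $\nu_e^3=\nu_e(\sigma_e+\iota_e)^2\le2\nu_e\sigma_e^2+2\iota_e$. By convexity, $\nu^3\le\sum_ec_e\nu_e^3\le10d\,\ALG+16d\delta_0$. Rounding $\val(x^\star)$ down to $\nu$ and removing the conditioning each cost $O(\delta_0)$. Choose $\delta_0$ to be a small multiple of $\delta$.

\emph{(ii)} Let $\nu=\val(x^\star)$ and $d=\lfloor\nu\sqrt q\rfloor$; the algorithm tries every $d\le q$. Let $\deg_e(u,a)$ be the number of satisfying pairs of $e$ in which $u$ has label $a$. Form a sub-instance by keeping only the satisfying pairs in which both labels have degree at most $d$. If $x^\star$ has value at least $\nu/2$ in it, then $d\ge1$, and part (i) gives $\nu^3/(80d)-\delta\ge\nu^2/(80\sqrt q)-\delta$.

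Otherwise $\sum_u\sum_{e\ni u}c_e\deg_e(u,x^\star_u)\ge\frac\nu2\cdot\nu\sqrt q$. Let each $u$ independently take, with probability $\frac12$, a label $a_u$ that maximizes $\sum_{e\ni u}c_e\deg_e(u,a_u)$, and a uniform label otherwise. Then $e=uv$ is satisfied with probability at least $(\deg_e(u,a_u)+\deg_e(v,a_v))/(4q)$. The expected value is at least $\nu^2/(8\sqrt q)$. Output the best candidate.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:arity}}
Let $r\ge3$. Replace each constraint by the constraint on its first two variables that accepts the pairs extending to a satisfying tuple. The value of $x^\star$ does not decrease. Apply Theorems~\ref{thm:ratio} and~\ref{thm:value}(ii) and take the better assignment. Then keep each label independently with probability $2/r$, and otherwise resample it uniformly. A constraint whose projection was satisfied is now satisfied with probability at least
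\[
(2/r)^2\big((1-2/r)/q\big)^{r-2}\ge4e^{-2}r^{-2}q^{-(r-2)}\ge1/(2r^2q^{r-2}).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:dks}}
Put $\delta=\beta^2$, and choose $c$ so that $L\le k$ for large $n$. Solve smaller instances by enumeration. Discarding isolated vertices only increases $k/n$, and the case $k\ge n$ is trivial. We keep only the coordinates of the label ``chosen'' and index them by vertices. Write $c(S)$ for the weight induced by $S$.

For each multiple $\nu$ of $\delta$, run Algorithm~\ref{alg:loc} on $\K_2$ with the constraints $\sum_u\mu_u\le k$ and $\sum_ec_eM_{uv}\ge\nu$. Consider the run with $c(S^\star)-\delta<\nu\le c(S^\star)$, and condition on the conclusion of Theorem~\ref{thm:main}, which has probability at least $\frac34$. Put $p=\frac1T\sum_t\mu_t$ and $\sigma_e=\bS_{uv}$, and define
\[
\Delta=\sum_ec_e(p_u+p_v),\qquad\Gamma=\sum_e\frac{c_e\sigma_e^2}{p_u+p_v},\qquad\theta_e=\frac{2\sigma_e}{p_u+p_v},
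\]
reading $0/0$ as $0$. Since $\bS_{uu}\le p_u$, we have $|\theta_e|\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dks}
\nu\le\frac1T\sum_t\sum_ec_e\mu_{t,u}\mu_{t,v}+\sqrt{\Gamma\Delta}.
\end{equation}

\emph{Packing small sets.} We find weights $y_S\ge0$ on sets of size at most $L$ such that $\sum_{S\ni u}y_S\le p_u$ and $\sum_Sy_Sc(S)\ge\Gamma-5\delta$. Assume $\Gamma>5\delta$, since otherwise $y=0$ works. Given $\pi\ge0$ with $\sum_u\pi_up_u\le\Gamma-5\delta$, let $\pi'_u=\min(\pi_u,2w_u)$ and
\[
F(f)=\sum_u\pi'_uf_u^2-\sum_ec_e\Big(\theta_ef_uf_v-\frac{\theta_e^2}4(f_u^2+f_v^2)\Big).
\]
This form is $4$-bounded, and $F[\bS]\le\sum_u\pi_up_u-\Gamma\le-5\delta$. Theorem~\ref{thm:main} finds $f$ supported on at most $L$ vertices with $F(f)<0$. By \eqref{eq:amgm}, $\sum_u\pi'_uf_u^2<\sum_ec_e\min(f_u^2,f_v^2)$. So some level set $S=\{u:f_u^2>\tau\}$ has $\sum_{u\in S}\pi'_u<c(S)$. After the vertices with $\pi_u>2w_u$ are removed from $S$, we have $\sum_{u\in S}\pi_u<c(S)$.

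We thus have a separation oracle that rejects every such $\pi$. The ellipsoid method \citep{gls} produces polynomially many sets whose inequalities $\sum_{u\in S}\pi_u\ge c(S)$ already exclude all these $\pi$. By duality, the packing program on those sets has value at least $\Gamma-5\delta$.

\emph{Rounding.} Let $y$ be any weights in $[0,1]$ on sets of size at most $k$, with $\sum_Sy_S|S|\le k$. Choose each $S$ independently with probability $y_S$. If the union has more than $k$ vertices, keep a uniformly random $k$-subset of it. For an edge $uv$, condition on one of two kinds of event: that $\{u\}$ and $\{v\}$ are both chosen, or that a given $S$ is the first chosen set containing the edge. The union then has expected size at most $2k$, so its size is at most $4k$ with probability at least $\frac12$. In that case both endpoints are kept with probability at least $\frac{k(k-1)}{4k(4k-1)}\ge\frac1{28}$.

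Apply this rounding to three kinds of weights, and let $\ALG$ be the expected weight of the best outcome.
\begin{itemize}
\item Singletons with weights $\mu_{t,u}$ show that the first term of \eqref{eq:dks} is $O(\ALG)$.
\item Singletons with weights $\frac12(p_u+k/n)$ give $\Delta=O(n/k)\,\ALG$ and $\delta\le(k/n)^2=O(\ALG)$.
\item Under the packing above, some set containing $e$ is chosen with probability at least $\frac12\sum_{S\supseteq e}y_S$, since this sum is at most $1$. Hence $\Gamma\le O(\ALG)+5\delta=O(\ALG)$.
\end{itemize}
By \eqref{eq:dks}, $c(S^\star)\le\nu+\delta=O(\sqrt{n/k})\,\ALG$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sse}}
Here $w_u=1/n$, and the edges leaving $S$ have weight $2|S|\Phi(S)/n$. Put $\rho=k/n$. Choose $\delta_0\le\min(\delta,\frac12)$ with $(5+7/\beta)\sqrt{\delta_0}\le\delta$, and choose $c$ so that $L\le k$ for error $\delta_0$ and large $n$. Try all positive multiples $\gamma$ of $\delta_0$ up to $1+\delta_0$, and consider one with $\Phi(S^\star)\le\gamma\le\Phi(S^\star)+\delta_0$. Put $\varphi=5\sqrt\gamma+7\sqrt{\delta_0}/\beta$. It suffices to find a set of expansion at most $\varphi$, so assume $\varphi\le1$.

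With coordinates as in the previous proof, run Algorithm~\ref{alg:loc} on $\K_2$ with the constraints $\sum_u\mu_u=k$ and $\sum_ec_e(\mu_u+\mu_v-2M_{uv})\le2\rho\gamma$. Condition on the conclusion of Theorem~\ref{thm:main}.

First examine the nonempty sets $\{u:\mu_{t,u}>\tau\}$ with $\tau\ge\frac12$. Each has at most $2k$ vertices. If none has expansion below $\varphi$, integrating over $\tau$ gives, for every $t$,
\begin{equation}\label{eq:sse1}
\frac{2\varphi}n\sum_u(\mu_{t,u}-\tfrac12)_+\le\sum_ec_e|\mu_{t,u}-\mu_{t,v}|\le2\rho\gamma .
\end{equation}
Next consider the $(6/\sqrt\gamma)$-bounded form
\[
F(f)=\sum_ec_e\Big(\frac{(f_u-f_v)^2}{2\sqrt\gamma}+\sqrt\gamma\,(f_u^2+f_v^2)\Big)-\frac{2\varphi}n\sum_uf_u^2 .
\]
The expression in parentheses is at least $|f_u^2-f_v^2|$. So if $F(f)<0$, some nonempty level set of $f^2$ has expansion below $\varphi$. When $F[\bS]<-6\delta_0/\sqrt\gamma$, Theorem~\ref{thm:main} finds such a set with at most $L\le k$ vertices. Otherwise, using $\bS\preceq\frac1T\sum_tM_t$ and $\gamma\ge\delta_0$,
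\begin{equation}\label{eq:sse2}
\frac{2\varphi}n\sum_u\bS_{uu}\le3\rho\sqrt\gamma+6\sqrt{\delta_0}.
\end{equation}
Now $\bS_{uu}=\frac1T\sum_t\mu_{t,u}(1-\mu_{t,u})$, and $(z-\frac12)_++z(1-z)\ge z/2$ on $[0,1]$. Adding \eqref{eq:sse2} to the average of \eqref{eq:sse1} gives $\varphi\rho\le5\rho\sqrt\gamma+6\sqrt{\delta_0}$. This contradicts the choice of $\varphi$, so one of the two searches succeeds.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:subexp}}
Take $\eps=n^{-c}$. Put each variable into a set $U$ independently with probability $\eps$, and give the other variables uniform labels. With probability $1-o(1)$ we have $|U|\le2\eps n$. In that case, run the algorithm once for each of the $q^{|U|}$ labelings of $U$ and keep the best output. The labeling that agrees with $x^\star$ produces an $\eps$-prediction. For small $c$, each run takes time $2^{O(\sqrt n)}\poly(N)$, and there are $2^{O(n^{1-c})}$ runs.\hfill$\square$

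\subsection{Proof of Proposition~\ref{prop:lower}}
Turn a line system into a Max 2-CSP with $O(n)$ variables. For each constraint $i$, add a variable whose $p^2$ labels are the affine functions $\lambda_i$. Impose the equally weighted constraints $\lambda_i(z)=x_{u_{iz}}+b_{iz}$ for $z\in\mathbb F_p$. Pad the alphabet of the original variables with labels that satisfy nothing. If nine tenths of the system is satisfiable, the value is at least $0.9$.

In a random system, fix $x$. The words $(x_{u_{iz}}+b_{iz})_z$ are independent and uniform. Let $A_i$ be the largest number of positions in which word $i$ agrees with an affine function. Then $\Pr[A_i\ge a]\le p^2\binom pap^{-a}\le p^2/a!$, so $\E A_i=O(\log p)$. By Hoeffding's inequality, the average of $A_i/p$ over the $p^3n$ constraints exceeds its mean by $1/p$ with probability at most $e^{-2pn}$. A union bound over the $p^n$ choices of $x$ shows that, with probability $1-o(1)$, the value is at most $C_0\log q/\sqrt q$ for an absolute constant $C_0$.

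Take $C=2C_0$. Run the assumed algorithm on guessed predictions as in Corollary~\ref{cor:subexp}, and accept if it finds value above $C_0\log q/\sqrt q$. A random system is rejected with probability $1-o(1)$. If nine tenths of the system is satisfiable, one trial accepts with probability at least $C_0\log q/\sqrt q-o(1)$, because values lie in $[0,1]$. A constant number of trials raises this above $\frac23$.\hfill$\square$

\end{document}
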